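# Height-dependent smoothing of size distributions in an oriented cylinder model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oriented cylinder model, size distributions are determined by a tail function $N$. Suppose that $N$ has known smoothness $\beta>1/2$ at $t>0$. Under the usual boundedness, moment and continuity conditions, the kernel estimator of $N(t)$ has mean squared error $(\tau(t)/(2\beta)+o(1))\ln n/n$, where $\tau(t)=\int\tau(t,h)\,dh$ is an integral over cylinder heights. Under the same conditions, we construct an estimator whose constant is at most
$$\int \frac{\tau(t,h)}{2\max\{\beta,\gamma(h)\}}\,dh .$$
The unknown exponent $\gamma(h)$ measures the scarcity of cylinders with size near $t$ and height near $h$. To first order, the estimator is uniformly no worse than the kernel estimator. Under a regularity condition on the exponents, it is asymptotically normal and locally asymptotically minimax. For a class of lower-dimensional joint laws, it estimates $N(t)$ at rate $n^{-1/2}$, even where the size density is positive.

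**Keywords** Stereology · Wicksell's problem · Kernel estimation · Local asymptotic minimax · Positivity constraint

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

Wicksell (1925) asked how the size distribution of spheres in an opaque medium can be recovered from a plane section. Kernel methods for this problem were developed by Hall and Smith (1988) and van Es and Hoogendoorn (1990). Groeneboom and Jongbloed (1995) showed that the optimal rate for the distribution function is $\sqrt{\ln n/n}$, and that isotonization halves the asymptotic variance of the plug-in estimator. Golubev and Levit (1998) proved that kernel estimators are efficient over Hölder classes of order $\beta>1/2$, where the variance factor is $1/(2\beta)$. Gili et al. (2023) obtained the factor $1/(2\gamma)$ for the isotonic estimator when the distribution function has local exponent $\gamma$, along with a local asymptotic minimax bound. The logarithm disappears on intervals where the distribution function is constant; see Gili et al. (2024).

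McGarrity et al. (2014) replaced the spheres by parallel cylinders with random radii and heights. The distribution of the squared radius, or of the volume, is then expressed through a function $N$. Their plug-in and isotonic estimators of $N(t)$ have asymptotic variances $\tau(t)$ and $\tau(t)/2$. Jongbloed et al. (2021, Theorem 3.3) reached $\tau(t)/4$ by kernel smoothing, for $N$ twice continuously differentiable at $t$. This is the Golubev–Levit factor for $\beta=2$, so one might expect it to be final.

In this paper, we show that it is not. A section reveals the height of each cylinder that it hits. At some heights there may be few or no cylinders of size near $t$, while larger cylinders of those heights still produce profiles of size near $t$. These profiles contribute to $\tau(t)$, but their contribution can be reduced by a much wider bandwidth. We obtain the constant
$$\sigma^2=\int\frac{\tau(t,h)}{2(\beta\vee\gamma(h))}\,dh\;\le\;\frac{\tau(t)}{2\beta},\tag{1}$$
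in which the two univariate factors compete separately at each height. For $\beta=2$, the upper bound needs no assumption beyond those of Jongbloed et al. (2021). The ratio $\sigma^2/\tau(t)$ can be arbitrarily small even for independent, uniformly distributed squared radius and height.

Section 2 reviews the model. Section 3 defines the estimator and proves the upper bound, the uniform comparison with the kernel estimator and, under Condition 3.6 on the exponents, asymptotic normality. It also gives conditions for the rate $n^{-1/2}$. Section 4 shows that (1) is optimal under Condition 3.6, and treats the distribution function under additional conditions at the origin. Section 5 contains examples.

## 2 The oriented cylinder model

Let $P$ be the law on $(0,\infty)^2$ of the squared radius $X$ and the height $H$ of a cylinder. Assume that $m=\int\sqrt x\,dP<\infty$ and that $H$ has a density $f_H$. A joint density is not required. We observe $n$ independent copies of $(Z,H)$, the squared half-width and the height of a profile, with density
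$$g(z,h)=\frac{f_H(h)}{2m}\int (x-z)_+^{-1/2}\,P(dx\mid h),\qquad z\ge0;$$
see McGarrity et al. (2014). Here $u_+^{-1/2}=0$ for $u\le0$. The symbol $E_P$ always refers to the observations generated by $P$.

The size of interest is $T=\kappa(H)X$, where $\kappa$ is a known positive Borel function. The choices $\kappa(h)=1$, $\pi h$ and $h^{-2}$ give the squared radius, the volume and the squared aspect ratio. Let $\mu(dy,dh)=\mu_h(dy)\,dh$ be $\pi/(2m)$ times the law of $(T,H)$, and put
$$N(s)=\mu\{T>s\},\qquad\text{so that}\qquad F_T(s)=1-N(s)/N(0).$$
For $s\geq 0$, define
$$\tau(s,h)=g\Big(\frac{s}{\kappa(h)},h\Big)=\frac{\sqrt{\kappa(h)}}{\pi}\int(y-s)_+^{-1/2}\mu_h(dy),\qquad \tau(s)=\int\tau(s,h)\,dh.\tag{2}$$
The function $\tau(s)$ is called $\tau_q(s)$ by Jongbloed et al. (2021). By Fatou's lemma, $\tau(\cdot,h)$ is lower semicontinuous.

With $S=\kappa(H)Z$, the observable pair $(S,H)$ has density $\tau(s,h)/\kappa(h)$. In particular, $\int\tau(s)\,ds=E_P\,\kappa(H)$. Since $\int_y^x(s-y)^{-1/2}(x-s)^{-1/2}ds=\pi$, relation (2) can be inverted at each height:
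$$\int\sqrt{\kappa(h)}\,(s-y)_+^{-1/2}\,\frac{\tau(s,h)}{\kappa(h)}\,ds=\mu_h(y,\infty),\qquad y\ge0.\tag{3}$$
Objects belonging to another law $Q$ carry the subscript $Q$.

## 3 A height-dependent estimator for the function $N$

Fix $t>0$, $\beta>1/2$ and $0<r<\min(1,t/2)$. Let $\mathcal P(D)$ be the class of laws satisfying the following condition.

**Condition 3.1** There is a polynomial $\Pi$ of degree less than $\beta$ such that $|N(t+u)-\Pi(u)|\le D|u|^\beta$ for $|u|\le r$. Moreover, $\tau\le D$ on $[t-r,t+r]$, $\int\tau(s)\,ds\le D$ and $N(0)\le D$.

Local statements concern a fixed law $P$, about which we assume slightly more.

**Condition 3.2** The law $P$ belongs to $\mathcal P(D/2)$, and $\tau$ is right continuous at $t$.

The assumptions of Theorem 3.3 of Jongbloed et al. (2021) imply Condition 3.2 with $\beta=2$, for $D$ large enough. Our estimator does not use $D$. Unless stated otherwise, $C$ denotes a constant depending only on $t,r,\beta,D$ and the kernel, and $n$ is sufficiently large.

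Let $b=n^{-1/(2\beta)}$, so that $nb\to\infty$. Take a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\beta$. We also need $L=1_{[-2,-1]}-1_{[1,2]}$. For $w\in\{K,L\}$, put $\bar w(u)=\int w(y)(u-y)_+^{-1/2}dy$. This function is bounded, vanishes for $u\le-2$, and satisfies
$$\bar w(u)=u^{-1/2}\textstyle\int w+O(u^{-3/2}),\qquad u\to\infty.\tag{4}$$
For a bandwidth function $a:(0,\infty)\to(0,r/2]$, define
$$Y_a=\sqrt{\frac{\kappa(H)}{a(H)}}\;\bar K\Big(\frac{S-t}{a(H)}\Big),\qquad R_a=\sqrt{\frac{\kappa(H)}{a(H)}}\;\bar L\Big(\frac{S-t}{a(H)}\Big).$$
The kernel estimator $\tilde N_n(t)$ is the sample mean of $Y_b$. For $\beta=2$ and a symmetric probability density $K$, it is the estimator of Jongbloed et al. (2021).

Let $W(u)=\int_{-\infty}^uK$ and $\Lambda(u)=\int_{-\infty}^uL$. The function $\Lambda$ is a symmetric trapezoid with $1_{[-1,1]}\le\Lambda\le1_{[-2,2]}$. By (3), for every Borel set $A$ of heights,
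$$E_PY_a=\int W\Big(\frac{T-t}{a(H)}\Big)d\mu,\qquad M(a,A):=E_P[R_a1_A(H)]=\int_{H\in A}\Lambda\Big(\frac{T-t}{a(H)}\Big)d\mu.\tag{5}$$
Thus $M(a,A)$ is nonnegative and increasing in both arguments. Write $M(a)=M(a,\{a>b\})$, and put
$$V(a,A)=\int_A\int_{t+a(h)}^\infty\frac{\tau(s,h)}{s-t}\,ds\,dh,\qquad V(a)=V(a,(0,\infty)).$$

Let $\ell=10+\lceil\ln\ln n\rceil$, and let $\mathcal G$ consist of those numbers $\frac r3\exp\{-(1+1/\ell)^j\}$, $j=0,1,\dots$, that exceed $b$. Then $|\mathcal G|\le C\ell^2$ and $\max\mathcal G<r/6$. Neighbours $x'<x''$ in $\mathcal G\cup\{b\}$ satisfy
$$\ln\frac{r}{3x'}\le\Big(1+\frac1\ell\Big)\ln\frac r{3x''}.\tag{6}$$
We call $a$ *admissible* if it is a Borel function with values in $\mathcal G\cup\{b\}$. The next lemma shows that $M(a)$ controls the bias caused by widening the bandwidth, and that $M(a)$ is much easier to estimate than $N(t)$.

**Lemma 3.3** *For $Q\in\mathcal P(D)$, admissible $a$, Borel sets $A$ and constants $0<x\le r/2$,*
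$$|E_QY_a-N_Q(t)|\le C\big(n^{-1/2}+M_Q(a)\big),\qquad |E_QY_a|\le C,\tag{7}$$
$$\big|E_Q[Y_a^21_A(H)]-V_Q(a,A)\big|\le C\ell^2,\qquad V_Q(a)\le V_Q(b)\le C\ln n,\tag{8}$$
$$E_QR_x^2\le C,\qquad E_QR_a^2\le C\ell^2.\tag{9}$$

**Proof** We have $E_QY_b=\int K(u)N_Q(t+bu)\,du=N_Q(t)+O(b^\beta)$. The bounded functions $W((T-t)/a(H))$ and $W((T-t)/b)$ agree unless $a(H)>b$ and $|T-t|\le a(H)$. Hence (5) gives (7).

Suppose that $\omega$ vanishes on $(-\infty,-2]$ and that $|\omega(u)|\le C/(1+u^2)$. Splitting the integral at $t+r$ gives
$$\int\frac1x\Big|\omega\Big(\frac{s-t}x\Big)\Big|\tau_Q(s)\,ds\le CD+\frac{CxD}{r^2}\le C.$$
By (4), this applies to $\omega=\bar L^2$ and to $\omega(u)=\bar K(u)^2-u^{-1}1_{\{u>1\}}$. Recall that $(S,H)$ has density $\tau_Q/\kappa$. Summing over the at most $C\ell^2$ values of $a$ proves (9) and the first part of (8). Finally, $V_Q$ decreases in $a$, and $V_Q(b)\le D\ln(r/b)+D/r$. □

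We now define the estimator. Set aside two disjoint pilot samples, each consisting of $2\ell+1$ blocks of $n_0=\lfloor n/\ell^2\rfloor$ observations. This leaves $n'\ge n(1-5/\ell)$ observations. For a function $\xi$ of one observation, let $\operatorname{med}_i\xi$ be the median of its block averages in pilot sample $i$. This is the median-of-means device of Nemirovsky and Yudin (1983). A deviation of the median requires a deviation in at least $\ell+1$ blocks. Chebyshev's inequality and $\binom{2\ell+1}{\ell+1}\le4^\ell$ therefore give
$$\Pr\big(|\operatorname{med}_i\xi-E\xi|\ge x\big)\le\min\Big\{1,\Big(\frac{4E\xi^2}{n_0x^2}\Big)^{\ell}\Big\}.\tag{10}$$
Put $\theta=\ell^3/\sqrt n$ and proceed in three steps.

1. For each of the two values $k=\ell$ (coarse) and $k=\lceil1/b\rceil$ (fine), split $(0,k]$ into $k^2$ cells of length $1/k$. For a cell $I$, let $I^*$ be the concentric interval of three times its length. Say that $x\in\mathcal G$ *passes* on $I$ if $\operatorname{med}_1[R_{3x}1_{I^*}(H)]\le\theta$. On $I$, let the proposal $a^{(k)}$ be the largest value that passes. Put $a^{(k)}=b$ where no value passes, and on $(k,\infty)$.
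2. *Accept* $a^{(k)}$ if $\operatorname{med}_2[R_{a^{(k)}}1\{a^{(k)}(H)>b\}]\le2\ell^2\theta$. Let $\hat a$ be the pointwise maximum of $b$ and the accepted proposals.
3. Let $\hat N_n(t)$ be the average of $Y_{\hat a}$ over the remaining $n'$ observations.

Selecting the largest bandwidth that passes a test is in the spirit of Lepski (1990), although here the test concerns a nonnegative mass. Step 2 prevents small biases from accumulating over many cells. The fine proposal is needed only for Theorem 3.8.

Let $\Omega_1$ be the event that all medians in Step 1 are within $\theta/2$ of their targets $M_Q(3x,I^*)$. Let $\Omega_2$ be the event that both medians in Step 2 are within $\ell^2\theta/2$ of their targets $M_Q(a^{(k)})$.

**Lemma 3.4** *Under any $Q\in\mathcal P(D)$, each of $\Omega_1$ and $\Omega_2$ has probability at least $1-1/\ln n$. On their intersection the coarse proposal is accepted. Moreover,*
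$$E_Q\big[M_Q(\hat a)^2\mid\text{first pilot sample}\big]\le C\ell^{10}/n.\tag{11}$$

**Proof** For each $k$, a height belongs to at most three intervals $I^*$, apart from endpoints. By (9), the second moments of all the statistics in Step 1 therefore sum to at most $C\ell^2$. Using (10) and $\sum y_i^\ell\le(\sum y_i)^\ell$, we get
$$\Pr(\Omega_1^c)\le\Big(\frac{C\ell^2}{n_0\theta^2}\Big)^\ell\le\Big(\frac C{\ell^2}\Big)^\ell\le e^{-\ell}\le\frac1{\ln n}.$$
The same bound applies to $\Omega_2^c$, conditionally on the first pilot sample.

On $\Omega_1$, a value $x$ that passes on $I$ satisfies $M_Q(x,I)\le M_Q(3x,I^*)\le3\theta/2$. There are $\ell^2$ coarse cells, so $M_Q(a^{(\ell)})\le3\ell^2\theta/2$. On $\Omega_2$ this implies acceptance.

For (11), condition on the first pilot sample and write $M=M_Q(a^{(k)})$. If $M\le4\ell^2\theta$, then $M^2\le16\ell^{10}/n$. Otherwise, acceptance requires a deviation of at least $M/2$. By (9), (10) and $\min(1,y^\ell)\le y$, its probability is at most $C\ell^2/(n_0M^2)$. In both cases, $M^2$ times the acceptance probability is at most $C\ell^{10}/n$. Now use $M_Q(a\vee a')\le M_Q(a)+M_Q(a')$. □

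To exclude superefficiency, we evaluate risks on the neighbourhoods
$$\mathcal B_n(c)=\{Q\in\mathcal P(D):d(P,Q)\le c/\sqrt n\},\qquad d(P,Q)^2=\iint(1+\kappa(h))\big(\sqrt{g_Q}-\sqrt{g}\big)^2dz\,dh.$$

**Lemma 3.5** *Assume Condition 3.2 and fix $c$. Uniformly in $Q\in\mathcal B_n(c)$, admissible $a$, Borel sets $A$ and constants $0<x\le r/2$,*
$$V_Q(a,A)=\int_A\tau(t,h)\ln\frac1{a(h)}\,dh+o(\ln n),\tag{12}$$
$$M_Q(x,A)-M(x,A)=O(n^{-1/2}),\qquad M_Q(a)-M(a)=O(\ell n^{-1/2}).\tag{13}$$

**Proof** Lower semicontinuity and dominated convergence give $\int(\tau(t,h)-\tau(t+u,h))_+dh\to0$ as $u\downarrow0$. Since also $\tau(t+u)\to\tau(t)$, it follows that
$$\Delta(u):=\int|\tau(t+u,h)-\tau(t,h)|\,dh\to0.$$
As $\Delta\le D$ on $(0,r]$, we obtain
$$\Big|V(a,A)-\int_A\tau(t,h)\ln\frac r{a(h)}\,dh\Big|\le\int_b^r\frac{\Delta(u)}u\,du+\frac Dr=o(\ln n).$$
The triangle inequality in $L^2$ gives $|V_Q(a,A)^{1/2}-V(a,A)^{1/2}|\le d(P,Q)/\sqrt b\to0$. This proves (12). By the Cauchy–Schwarz inequality,
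$$|E_Q\xi-E_P\xi|\le d(P,Q)\,(2E_Q\xi^2+2E_P\xi^2)^{1/2},\tag{14}$$
so (13) follows from (9). □

The exponent in (1) is defined for every law by
$$\gamma(h)=\sup\big\{\alpha\ge0:\ \text{for some }\delta>0,\ \ \mu\{|T-t|\le x,\ |H-h|<\delta\}=O(x^\alpha)\text{ as }x\downarrow0\big\}.$$
Its counterpart for lower bounds is
$$\bar\gamma(h)=\inf\big\{\alpha>0:\ \text{for some }\delta>0,\ \ \mu_h(dy)\ge\delta|y-t|^{\alpha-1}dy\ \text{ on }(t-\delta,t)\text{ or on }(t,t+\delta)\big\}.$$
We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. Define $\sigma^2$ by (1), and $\underline\sigma^2$ by the same formula with $\bar\gamma$ in place of $\gamma$.

**Condition 3.6** For almost every $h$ with $\tau(t,h)>0$, we have $\beta\vee\gamma(h)=\beta\vee\bar\gamma(h)$.

For instance, suppose that for almost every $h$ the density of $(T,H)$ near $(t,h)$ either vanishes or lies between two positive constants. Then the condition holds, with $\gamma=\bar\gamma=\infty$ in the first case and $\gamma=\bar\gamma=1$ in the second.

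We shall twice need sets of heights on which the bounds are uniform. For $\eta\in(0,1)$, put $\alpha(h)=(\beta\vee\bar\gamma(h))+\eta$. For $\delta\in(0,r)$, let $A_{\eta,\delta}$ be the set of $h$ such that:

- $\alpha(h)\le1/\delta$, and both $\kappa(h)$ and $\tau(t,h)$ lie in $[\delta,1/\delta]$;
- $\mu_h(dy)\ge\delta|y-t|^{\alpha(h)-1}dy$ on $(t-\delta,t)$ or on $(t,t+\delta)$;
- $\tau(s,h)\ge\delta$ for almost all $s\in(0,t+\delta)$, and $\tau(s,h)\ge(1-\eta)\tau(t,h)$ for almost all $s\in(t-\delta,t+\delta)$.

These sets have finite Lebesgue measure. As $\delta\downarrow0$, they increase to $\{0<\tau(t,\cdot)<\infty,\ \bar\gamma<\infty\}$. For the third requirement, this follows from lower semicontinuity and from (2), because $\tau(t,h)>0$ implies $\mu_h(t,\infty)>0$. Consequently,
$$v_{\eta,\delta}:=\int_{A_{\eta,\delta}}\frac{\tau(t,h)}{2\alpha(h)}\,dh\quad\text{satisfies}\quad\lim_{\eta\downarrow0}\lim_{\delta\downarrow0}v_{\eta,\delta}=\underline\sigma^2.\tag{15}$$

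The following theorem is our main result.

**Theorem 3.7**

*(i) For all $Q\in\mathcal P(D)$,*
$$\mathrm{MSE}_Q(\hat N_n(t))\le\mathrm{MSE}_Q(\tilde N_n(t))+\frac{C\ln n}{n\ln\ln n}.$$

*(ii) Under Condition 3.2, $(n/\ln n)\,\mathrm{MSE}_P(\tilde N_n(t))\to\tau(t)/(2\beta)$, whereas for every $c$,*
$$\limsup_{n\to\infty}\ \sup_{Q\in\mathcal B_n(c)}\frac n{\ln n}\,\mathrm{MSE}_Q(\hat N_n(t))\le\sigma^2=\int\frac{\tau(t,h)}{2(\beta\vee\gamma(h))}\,dh.$$

*(iii) Under Conditions 3.2 and 3.6, along every sequence $Q_n\in\mathcal B_n(c)$,*
$$\sqrt{\frac n{\ln n}}\,\big(\hat N_n(t)-N_{Q_n}(t)\big)\to^D\mathcal N(0,\sigma^2)\qquad\text{and}\qquad\frac n{\ln n}\,\mathrm{MSE}_{Q_n}(\hat N_n(t))\to\sigma^2.$$

**Proof** (i) Given the pilot samples, $\hat N_n(t)$ is an average of $n'$ independent variables. By (7), (8) and (11),
$$n\,\mathrm{MSE}_Q(\hat N_n(t))\le\frac n{n'}\big(E_QV_Q(\hat a)+C\ell^2\big)+C\ell^{10}\le E_QV_Q(\hat a)+\frac{C\ln n}\ell.\tag{16}$$
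Lemma 3.3 also gives $|n\,\mathrm{MSE}_Q(\tilde N_n(t))-V_Q(b)|\le C\ell^2$. Since $V_Q(\hat a)\le V_Q(b)$, part (i) follows.

(ii) The statement about $\tilde N_n(t)$ follows from the last estimate and (12).

On a coarse cell $I$, let $a_n^*$ be the largest $x\in\mathcal G$ with $M(3x,I^*)\le\theta/4$. Put $a_n^*=b$ where there is no such $x$, and on $(\ell,\infty)$. This function is nonrandom and does not depend on $Q$. By (13) and Lemma 3.4, $\hat a\ge a_n^*$ on $\Omega_1\cap\Omega_2$, for large $n$ and all $Q\in\mathcal B_n(c)$.

Fix $h$ and a number $\alpha$ with $\beta<\alpha<\gamma(h)$. The enlarged coarse cell $I^*$ around $h$ shrinks to $h$. Hence $M(3x,I^*)=O(n^{-1/2})=o(\theta)$, uniformly in $x\le n^{-1/(2\alpha)}$. For large $n$, therefore, $a_n^*(h)$ is at least the largest point of $\mathcal G\cup\{b\}$ not exceeding $n^{-1/(2\alpha)}$. Using (6), and using $a_n^*\ge b$ when $\gamma(h)\le\beta$, we find for every $h$ that
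$$\limsup_{n\to\infty}\frac{\ln(1/a_n^*(h))}{\ln n}\le\frac1{2(\beta\vee\gamma(h))}.$$
The ratios on the left lie in $[0,1/(2\beta)]$. By (12) and the reverse Fatou lemma,
$$V_Q(\hat a)\le V_Q(a_n^*)\le(\sigma^2+o(1))\ln n\qquad\text{on }\Omega_1\cap\Omega_2,\tag{17}$$
uniformly in $Q\in\mathcal B_n(c)$. The complementary event contributes $O(1)$ to $E_QV_Q(\hat a)$. Now apply (16).

(iii) By (11) and (13), $M(\hat a)=O_p(\ell^5/\sqrt n)$ under $Q_n$. For $h\in A_{\eta,\delta}$, put $x_n(h)=n^{-(1-\eta)/(2\alpha(h))}$. For large $n$, all these numbers lie in $(b,\delta)$, and
$$\mu_h[t-x_n(h),t+x_n(h)]\ge\delta^2n^{-(1-\eta)/2}.$$
By (5), the set $\{h\in A_{\eta,\delta}:\hat a(h)>x_n(h)\}$ has Lebesgue measure at most $\delta^{-2}n^{(1-\eta)/2}M(\hat a)=o_p(1)$. Hence (12) gives
$$V_{Q_n}(\hat a)/\ln n\ge(1-\eta)v_{\eta,\delta}-o_p(1).$$
Together with (15), (17) and Condition 3.6, this yields $V_{Q_n}(\hat a)/\ln n\to\sigma^2$ in probability. By Lemma 3.3, the conditional variance of $Y_{\hat a}/\sqrt{\ln n}$ has the same limit. By (7) and (11), the conditional bias is $o_p(\sqrt{\ln n/n})$.

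It remains to check Lindeberg's condition. The means of $Y_a$ are bounded, and $|Y_a|\le C\sqrt{\kappa(H)/b}$. For fixed $\varepsilon,\kappa_0>0$ and large $n$, the event $|Y_a|>\varepsilon\sqrt{n\ln n}$ thus implies $\kappa(H)>\kappa_0$. By (8) and (12), uniformly in admissible $a$,
$$\frac{E_{Q_n}[Y_a^21\{\kappa(H)>\kappa_0\}]}{\ln n}\le\frac1{2\beta}\int_{\kappa>\kappa_0}\tau(t,h)\,dh+o(1).$$
The integral tends to zero as $\kappa_0\to\infty$. The Lindeberg–Feller theorem, applied conditionally on the pilot samples, gives the normal limit. That limit bounds the lower limit of the scaled MSE from below by $\sigma^2$, and (ii) supplies the upper bound. □

The improvement in (ii) is strict as soon as $\gamma>\beta$ on a set of positive $\tau(t,h)\,dh$-measure. If the law of $(T,H)$ has dimension less than two, in the following sense, the same estimator removes the logarithm altogether.

**Theorem 3.8** *Let $P\in\mathcal P(D)$ have bounded heights, and suppose that $\sup_{|s-t|\le r}\int\tau(s,h)^{1+\zeta}dh<\infty$ for some $\zeta>0$. Suppose also that there are $c_0>0$ and $1\le p<\min(\beta,2)$ such that every open square of half-side $y\le1$, centred in the support $\Sigma$ of $\mu$, has $\mu$-mass at least $c_0y^p$. Then $\mathrm{MSE}_P(\hat N_n(t))=O(1/n)$.*

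**Proof** In this proof, constants may depend on $P$. We first show that, on $\Omega_1$, a value $x$ can pass on a cell $I$ only if $M(x,I)=0$. If $M(x,I)>0$, then $\Sigma$ meets $[t-2x,t+2x]\times\bar I$. The square of half-side $b/2$ around a point of this intersection lies in $[t-3x,t+3x]\times I^*$. Since $p<\beta$, this gives $M(3x,I^*)\ge c_0(b/2)^p>3\theta/2$ for large $n$, so $x$ does not pass.

Thus both proposals satisfy $M(a^{(k)})=0$ on $\Omega_1$, and both are accepted on $\Omega_1\cap\Omega_2$. By Lemma 3.4, $E_PM(\hat a)^2\le C\ell^{10}/(n\ln n)$. So by (7), the expected squared conditional bias is $O(1/n)$. By (8), the complement of $\Omega_1\cap\Omega_2$ contributes $O(1/n)$ to the expected conditional variance. It remains to bound the conditional second moment of $Y_{\hat a}$ on $\Omega_1\cap\Omega_2$. We consider only heights in the bounded range of $H$, which the fine cells eventually cover.

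Let $\rho(h)$ be the distance from $(t,h)$ to $\Sigma$ in the maximum norm. Every $x\in\mathcal G$ with $6x<\rho(h)$ passes on the fine cell containing $h$, because then $M(3x,I^*)=0$. By (6), for small $y$,
$$\hat a(h)\le y\quad\text{implies}\quad\rho(h)\le C\sqrt y.$$

Next, suppose that $j$ points of $\{\rho\le y\}$ have mutual distances at least $4y$. They give $j$ disjoint open squares of half-side $y$, centred in $\Sigma$ and contained in the strip $|T-t|<2y$. Since $\beta>1$, Condition 3.1 bounds the mass of this strip by $Cy$. Hence $j\le Cy^{1-p}$, and $\{\rho\le y\}$ has Lebesgue measure at most $Cy^{2-p}$. Hölder's inequality now gives a number $\zeta'>0$ such that
$$\sup_{|s-t|\le r}\int_{\hat a\le y}\tau(s,h)\,dh\le Cy^{\zeta'}$$
for small $y$. As $\tau\le D$ on $[t-r,t+r]$, the bound extends to all $0<y\le r$.

Finally, use $\bar K(u)^2\le C/(1\vee|u|)$ and $1/z\le1/r+\int_0^r1_{\{z\le y\}}y^{-2}dy$. The conditional second moment is at most
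$$C\iint\frac{\tau(s,h)}{|s-t|\vee\hat a(h)}\,ds\,dh\le\frac{CD}r+C\int_0^ry^{\zeta'-1}dy\le C.\qquad□$$

## 4 Lower bounds and the distribution function

Perturbations with a logarithmic peak underlie the univariate lower bounds of Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Gili et al. (2023). We use one at each height, and truncate it where either smoothness or positivity would fail.

We apply the van Trees inequality (Gill and Levit 1995) with the prior $J^{-1}\cos^2(\pi\vartheta/(2J))$ on $[-J,J]$. Consider a family whose likelihood ratios are bounded away from zero and infinity and have bounded continuous derivatives in $\vartheta$. Let $I(\vartheta)$ be its Fisher information, and let $\Psi$ be continuously differentiable and increasing. Then every estimator $\hat\Psi$ based on $n$ observations satisfies
$$\sup_{|\vartheta|\le J}E_\vartheta\big(\hat\Psi-\Psi(\vartheta)\big)^2\ge\frac{(\inf\Psi')^2}{n\sup I+\pi^2/J^2}.\tag{18}$$

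**Theorem 4.1** *Under Condition 3.2, with the infimum taken over all estimators,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\Psi}\sup_{Q\in\mathcal B_n(c)}\frac n{\ln n}E_Q\big(\hat\Psi-N_Q(t)\big)^2\ge\underline\sigma^2.$$
*If Condition 3.6 also holds, $\hat N_n(t)$ is therefore locally asymptotically minimax, with constant $\sigma^2$.*

**Proof** Fix $\eta,\delta,J$, and write $A=A_{\eta,\delta}$ and $v=v_{\eta,\delta}$. We may assume $v>0$. Constants may now depend on $P,\eta,\delta,J$. Put $\epsilon=(n\ln n)^{-1/2}$ and $B(h)=n^{-1/(2\alpha(h))}$. For large $n$, we have $b\le B(h)<\delta$ on $A$.

Let $e(h)=1$ if the lower bound on $\mu_h$ in the definition of $A$ holds to the left of $t$, and $e(h)=-1$ otherwise. With $\lambda_B$ and $\psi_B$ from Lemma A.1, define for $|\vartheta|\le J$
$$\mu_h^\vartheta(dy)=\mu_h(dy)-\epsilon\,(\vartheta+Je(h))\,1_A(h)\,\tau(t,h)\,\lambda_{B(h)}'(y-t)\,dy.\tag{19}$$

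*Positivity.* By Lemma A.1(b), mass is removed only on the side of $t$ where the lower bound on $\mu_h$ holds, and only for $B(h)/2<|y-t|<\delta$. There the removed density is at most $2J\epsilon/(\delta|y-t|)$. The available density is at least $\delta2^{-1/\delta}n^{-1/2}/|y-t|$. Since $\epsilon\sqrt n\to0$, the measures (19) are nonnegative for large $n$.

*The observed densities.* Substituting (19) into (2) multiplies $\tau(s,h)$ by $1+\epsilon(\vartheta+Je)U$, where
$$U(s,h)=1_A(h)\,\frac{\tau(t,h)\sqrt{\kappa(h)}\,\psi_{B(h)}(s-t)}{\tau(s,h)}$$
for $s<t+\delta$, and $U=0$ otherwise. Lemma A.1(c,d) and the definition of $A$ give
$$\|U\|_\infty\le Cb^{-1/2},\qquad E_P|U|\le C,\qquad E_PU^2\le\frac{v\ln n}{1-\eta}+C.\tag{20}$$
For the last bound, write $E_PU^2=\int_A\tau(t,h)^2\int\psi_{B(h)}(s-t)^2\tau(s,h)^{-1}ds\,dh$ and split the inner integral at $t-\delta$. Note that $\epsilon\|U\|_\infty\to0$.

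Put $z_\vartheta=1+\epsilon E_P[(\vartheta+Je)U]$. Then $z_\vartheta=1+O(\epsilon)$, and its derivative is $O(\epsilon)$. Let $Q_\vartheta$ be the cylinder law under which the law of $(T,H)$ is proportional to $\mu_h^\vartheta(dy)\,dh$. Because observed densities integrate to one,
$$g_{Q_\vartheta}=g\,\frac{1+\epsilon(\vartheta+Je)U}{z_\vartheta},\qquad N_{Q_\vartheta}(s)=\frac{N(s)+\epsilon\int_A(\vartheta+Je(h))\,\tau(t,h)\,\lambda_{B(h)}(s-t)\,dh}{z_\vartheta}.$$

*Membership of the neighbourhood.* By Lemma A.1(a), the smoothness constant in Condition 3.1 increases by at most $O(\epsilon b^{-\beta})=o(1)$. The other three bounds in that condition increase by at most $O(\epsilon b^{-1/2})=o(1)$. Hence $Q_\vartheta\in\mathcal P(D)$. Since $\kappa$ is bounded on $A$ and $E_P\kappa(H)<\infty$, (20) gives
$$d(P,Q_\vartheta)^2\le E_P\big[(1+\kappa(H))(g_{Q_\vartheta}/g-1)^2\big]\le C\epsilon^2\ln n=C/n.$$
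So the whole family lies in $\mathcal B_n(c)$ for some $c$ not depending on $n$.

*The bound.* The score is the centred version of $\epsilon U/(1+\epsilon(\vartheta+Je)U)$. Using (20) and $\lambda_B(0)=\ln(\delta/B)$, we obtain, uniformly in $\vartheta$,
$$nI(\vartheta)\le\frac v{1-\eta}+o(1),\qquad\frac{\partial}{\partial\vartheta}N_{Q_\vartheta}(t)=(v+o(1))\sqrt{\frac{\ln n}n}.$$
By (18), the left side in the theorem is at least $v^2/\{v/(1-\eta)+\pi^2/J^2\}$. Let $J\to\infty$ and apply (15). □

Estimating $F_T(t)$ also requires an estimator of $N(0)$. Let $\mathcal P_0(D)$ consist of the laws in $\mathcal P(D)$ for which, on $[0,r]$, we have $\tau\le D$ and $|N(u)-\Pi_0(u)|\le Du^\beta$ for some polynomial $\Pi_0$ of degree less than $\beta$. Put $\mathcal B_n^0(c)=\mathcal B_n(c)\cap\mathcal P_0(D)$.

Let $K_0$ be a bounded kernel on $[0,1]$ satisfying the same moment conditions as $K$. Let $\hat N_n(0)$ be the average of $Y^0=\sqrt{\kappa(H)/b}\,\bar K_0(S/b)$ over the $n'$ observations used in Step 3. Define $\hat F_n(t)$ as the projection of $1-\hat N_n(t)/\hat N_n(0)$ onto $[0,1]$, and as $0$ if the denominator vanishes.

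**Theorem 4.2** *Let $P\in\mathcal P_0(D/2)$ satisfy Conditions 3.2 and 3.6, and let $\tau$ be right continuous at $0$. Put $\varphi=1-F_T(t)$ and*
$$\sigma_F^2=\frac1{N(0)^2}\Big(\sigma^2+\frac{\varphi^2\tau(0)}{2\beta}\Big).$$
*Then, for every $c$,*
$$\limsup_{n\to\infty}\sup_{Q\in\mathcal B_n^0(c)}\frac n{\ln n}\,\mathrm{MSE}_Q(\hat F_n(t))\le\sigma_F^2.$$
*Moreover,*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\Psi}\sup_{Q\in\mathcal B_n^0(c)}\frac n{\ln n}E_Q\big(\hat\Psi-F_{T,Q}(t)\big)^2=\sigma_F^2.$$

**Proof** Take $Q_n\in\mathcal B_n^0(c)$. Let $\Delta_t$ and $\Delta_0$ be the errors of $\hat N_n(t)$ and $\hat N_n(0)$, multiplied by $\sqrt{n/\ln n}$. The proofs of (7), (8), (12) and of Lindeberg's condition apply at the origin with $a=b$, because $K_0$ involves only points to the right of $0$. So $\Delta_0\to^D\mathcal N(0,\tau(0)/(2\beta))$, with convergence of second moments. In particular, $\Delta_0^2$ is uniformly integrable.

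Where $Y_{\hat a}\ne0$, we have $S\ge t-r$ and hence $|Y^0|\le C\sqrt{\kappa(H)}$. By the Cauchy–Schwarz inequality, the conditional covariance of $Y_{\hat a}$ and $Y^0$ is $O(\sqrt{\ln n})$. With (7) and (11), this gives $E\Delta_t\Delta_0\to0$. Applying (14) to $Y_b$ and $Y^0$ shows that $N_{Q_n}(0)\to N(0)$ and $\varphi_n:=N_{Q_n}(t)/N_{Q_n}(0)\to\varphi$.

By uniform integrability, the event $\hat N_n(0)<(1-\eta)N(0)$ has probability $o(\ln n/n)$. On this event, the error of $\hat F_n(t)$ is at most one. On its complement, the scaled error is at most $|\Delta_t-\varphi_n\Delta_0|/\{(1-\eta)N(0)\}$. The upper bound follows from Theorem 3.7(ii) on letting $\eta\downarrow0$.

For the lower bound, let $A_0$ be the set of $h$ such that $\kappa(h),\tau(0,h)\in[\delta,1/\delta]$ and $\tau(s,h)\ge(1-\eta)\tau(0,h)$ for almost all $s<\delta$. By lower semicontinuity, $v_0=\int_{A_0}\tau(0,h)\,dh/(2\beta)$ tends to $\tau(0)/(2\beta)$ as $\delta\downarrow0$. Add to (19) the nonnegative measure
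$$-\epsilon\,(J-\varphi\vartheta)\,1_{A_0}(h)\,\tau(0,h)\,\lambda_b'(y)\,dy,\qquad y>0.$$
This adds $\epsilon(J-\varphi\vartheta)U_0$ to the unnormalized likelihood ratio, where
$$U_0(s,h)=1_{A_0}(h)\,1_{\{s<\delta\}}\,\tau(0,h)\sqrt{\kappa(h)}\,\psi_b(s)/\tau(s,h).$$
The function $U_0$ satisfies (20) with $v_0$ in place of $v$. Since $U$ is bounded uniformly in $n$ for $s<\delta$, we have $E_P|UU_0|\le C$.

The checks in the proof of Theorem 4.1 show that the normalized family lies in $\mathcal B_n^0(c)$ for some $c$. Write $w=v+\varphi^2v_0$, which we may assume positive. Uniformly in $\vartheta$,
$$nI(\vartheta)\le\frac w{1-\eta}+o(1),\qquad\frac\partial{\partial\vartheta}\frac{N_{Q_\vartheta}(t)}{N_{Q_\vartheta}(0)}=\frac{w+o(1)}{N(0)}\sqrt{\frac{\ln n}n}.$$
Apply (18), and let $J\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$, in this order. □

## 5 Application to three cylinder populations

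Throughout this section, $\beta=2$. In each example, $T$ has a positive density at $t$, so the gain does not come from flatness of its distribution function.

*Independent radius and height.* Let $(X,H)$ be uniform on $[1,2]^2$, and consider the volume at $t=\pi w$, where $1<w<2$. Then $F_T(\pi w)=w\ln w-w+1$ and
$$g(z,h)=m^{-1}\big(\sqrt{2-z}-\sqrt{(1-z)_+}\big),\qquad 0\le z\le2,\quad1\le h\le2.$$
Conditions 3.2 and 3.6 hold, with $\gamma=1$ on $(1,w)$ and $\gamma=\infty$ on $(w,2)$. The ratio of the efficient variance to that of the kernel estimator is
$$\frac{\sigma^2}{\tau(t)/4}=\frac{\int_1^w\sqrt{2-w/h}\;dh}{\int_1^2\big(\sqrt{2-w/h}-\sqrt{(1-w/h)_+}\big)\,dh}.$$
It is about $0.32$ at $w=1.25$, and it tends to zero as $w\downarrow1$.

*A continuum of exponents.* Let $T=X$ and $t=2$, and let $H$ be uniform on $(1,3)$. Given $H=h$, let $X$ have density $\frac12\nu(h)|x-2|^{\nu(h)-1}$ on $(1,3)$, where $\nu(h)=1$ for $h\le2$ and $\nu(h)=h$ for $h>2$. Then $N(2+u)$ is linear in $u$ up to $O(u^2)$, the function $\tau$ is bounded and continuous, and $\gamma=\bar\gamma=\nu$ almost everywhere on $(1,3)$. The efficient variance is
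$$\sigma^2=\frac14\int_1^2\tau(2,h)\,dh+\int_2^3\frac{\tau(2,h)}{2h}\,dh.$$

*Cylinders of a common shape.* Let $H$ be uniform on $[1,2]$ and let $X=H^2$, a relation that is not supplied to the estimator. Consider the volume $T=\pi H^3$ at $\pi<t<8\pi$. Here
$$\tau(s,h)=(2m)^{-1}\sqrt h\,(h^3-s/\pi)_+^{-1/2},\qquad1\le h\le2.$$
These functions of $h$ are bounded in $L^{3/2}$, and $\tau$ is continuous and positive at $t$. By Theorem 3.7(ii), the kernel estimator has MSE asymptotic to $\tau(t)\ln n/(4n)$. Theorem 3.8 applies with $p=1$, so $\hat N_n(t)$ has MSE $O(1/n)$.

## 6 Discussion

The efficient variance in the cylinder model depends on how the cylinders of size near $t$ are distributed over the heights. Under Conditions 3.2 and 3.6, the fixed-bandwidth kernel estimator attains it exactly when $\gamma(h)\le\beta$ for almost all $h$ with $\tau(t,h)>0$. This includes joint densities that are positive and continuous along the whole level curve, when $\beta\ge1$ and $\kappa$ is continuous. There is thus no conflict with worst-case bounds of the Golubev–Levit type.

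Several limitations remain. The smoothness $\beta$ is assumed known, and the surface area, which is not of the form $\kappa(H)X$, is not covered. Without Condition 3.6, we have only shown that the local minimax constant lies between $\underline\sigma^2$ and $\sigma^2$. Theorem 3.8 concerns $N(t)$; for $F_T(t)$, the origin contributes the additional term in Theorem 4.2. Finally, the pilot sizes and thresholds were chosen to keep the proofs short. They are not recommendations for small samples.

## A Computational details

Let $\chi$ be an even $C^\infty$ function that is nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and equal to $0$ on $[1,\infty)$. For $0<B<\delta<1$, define
$$\lambda_B(u)=\int_B^\delta\chi(u/x)\,\frac{dx}x,\qquad\psi_B(u)=-\frac1\pi\int(y-u)_+^{-1/2}\lambda_B'(y)\,dy.$$

**Lemma A.1** *The following statements hold, with constants that do not depend on $B$.*

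*(a) $\lambda_B$ vanishes outside $(-\delta,\delta)$, $\lambda_B(0)=\ln(\delta/B)$, and $|\lambda_B(u)-\lambda_B(0)|\le C(|u|/B)^\beta$.*

*(b) $0\le-u\lambda_B'(u)\le1\{B/2<|u|<\delta\}$.*

*(c) $\psi_B=0$ on $[\delta,\infty)$, $|\psi_B(u)|\le C\min(B^{-1/2},|u|^{-3/2})$, and $\int|\psi_B|\le C$.*

*(d) $\int\psi_B^2=\ln(1/B)+O(1)$.*

**Proof** Since $\chi(u/x)=1$ for $x\ge2|u|$, we have
$$|\lambda_B(u)-\lambda_B(0)|\le\ln_+(2|u|/B)\le\beta^{-1}(2|u|/B)^\beta.$$
The rest of (a) is immediate. Part (b) follows from the identity $-u\lambda_B'(u)=\chi(u/\delta)-\chi(u/B)$.

The function $\psi(u)=-\pi^{-1}\int(y-u)_+^{-1/2}\chi'(y)\,dy$ vanishes for $u\ge1$. Because $\int\chi'=0$, it is bounded in absolute value by $C(1+|u|)^{-3/2}$. By scaling, $\psi_B(u)=\int_B^\delta x^{-3/2}\psi(u/x)\,dx$. Hence $|\psi_B(u)|\le C\int_B^\delta(x+|u|)^{-3/2}dx$, and (c) follows.

For (d), write $\hat f(\xi)=\int e^{-i\xi u}f(u)\,du$. The Fourier transform of $u_+^{-1/2}$ has modulus $\sqrt{\pi/|\xi|}$, so $|\hat\psi_B(\xi)|^2=|\xi|\,|\hat\lambda_B(\xi)|^2/\pi$. With $\Xi(y)=\int_0^y\hat\chi$, we have $\hat\lambda_B(\xi)=\{\Xi(\delta\xi)-\Xi(B\xi)\}/\xi$. Plancherel's identity gives
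$$\int\psi_B^2=\frac1{\pi^2}\int_0^\infty\big\{\Xi(\delta\xi)-\Xi(B\xi)\big\}^2\,\frac{d\xi}\xi.$$
Now $\Xi(y)=O(y)$, and $\Xi(y)=\pi+O(1/y)$ because $\chi(0)=1$. The expression in braces is therefore $O(\delta\xi)$ for $\xi<1/\delta$ and $O(1/(B\xi))$ for $\xi>1/B$. In between, it equals $\pi+O(1/(\delta\xi)+B\xi)$. Integration gives $\ln(\delta/B)+O(1)$. □
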